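# An Approximability Dichotomy for Multi-Cascade Influence Maximization with Assistant Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*—** In complementary and competitive influence maximization (C²IM), the seeds are given and one selects assistant nodes, which convert the cascades that reach them. We classify the approximability of this task on directed networks. The classification covers every independent cascade model with finitely many cascades, a priority order common to all nodes, arbitrary rational cascade values, an arbitrary strength preorder, and at most one conversion along a path. If assistants can be useful at all, there are only two possibilities. Either a greedy algorithm achieves a constant ratio, up to an arbitrarily small additive error, or the optimum is NP-hard to approximate within a factor $n^{1/300}$. Three explicit conditions decide which case holds. The boundary differs from submodularity, since some approximable models are neither monotone nor submodular. For C²IM with ally weight $\lambda<1$, three of the 24 priority orders have optimal ratio $1-1/e$, and the other 21 are polynomially inapproximable.

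## I. Introduction

Shi et al. [1] introduced the C²IC model, in which an ally cascade $C_a$ competes with a rival cascade $C_r$. An assistant node turns $C_a$ into a boosted cascade $C_a^+$ and turns $C_r$ into a harmless cascade $C_r^-$. A priority order on the four cascades resolves simultaneous arrivals.

For example, take the order $C_r^-\succ C_a^+\succ C_r\succ C_a$. Let a user $v$ hear the ally from a friend $a$ and, at the same moment, the rival from a friend $r$. Suppose that $v$ has a large audience that only a boosted message can reach. Selecting $a$ wins this audience. Selecting $r$ as well loses it, because $v$ then adopts $C_r^-$.

Because of such interactions, [1] sorts the 24 orders by monotonicity and submodularity. It treats the non-submodular orders by the sandwich strategy [6], whose guarantee depends on the data. This leaves open which orders admit a worst-case guarantee at all. We answer that question for any number of cascades.

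- We prove that every nontrivial model is either approximable within a constant or NP-hard to approximate within a polynomial factor, and we give an explicit criterion (Theorem 1). The hardness holds for each fixed model, with every non-seed node selectable.
- We show that the approximable class is strictly larger than the submodular class (Section IV-C).
- We settle all 24 orders of C²IM for every rational weight $\lambda\in[0,1]$ (Theorem 2).

*Earlier work.* The C²IC model builds on the independent cascade (IC) model [2], campaign-oblivious competition [3], influence boosting [4] and negative opinions [5]. The three submodular orders were identified in [1]. Chen and Zhang [7] characterize submodularity in the comparative IC model, but not approximability.

For seed selection with several cascades, Tong et al. [8], [9] prove hardness results, including a factor $n^{1/\mathrm{poly}\log\log n}$ under the Exponential Time Hypothesis. There the tie-breaking rules are part of the input and may vary between nodes, and a common order makes the problem of [8] submodular. The result closest in form to ours is due to Schoenebeck and Tao [10]. For seeding a single cascade, they prove polynomial hardness for every fixed 2-quasi-submodular influence function.

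## II. Influence Spread Model

### A. Assisted IC Models

***Definition 1 (Model):*** A model consists of the following.

- A finite set $X$ of *original* cascades and a subset $X_0$ of *convertible* ones. Each $x\in X_0$ has its own *assisted* cascade $x^*\notin X$. The set of all cascades is $Q$.
- A linear *priority* order $\succ$ on $Q$.
- A reflexive and transitive *strength* relation on $Q$. We read $q\sqsubseteq r$ as "$r$ is at least as strong as $q$".
- A rational *value* $w(q)$ for each $q\in Q\cup\{\bot\}$, where $\bot$ means inactive.

An instance consists of a directed graph on $n$ nodes, disjoint and possibly empty seed sets for the original cascades, a budget $k$, and edge probabilities $p_e^q$. We require $p_e^q\le p_e^r$ whenever $q\sqsubseteq r$.

Let $S$ be a set of assistants. Seeds are active at time 0. A node that becomes $q$-active at time $t$ tries each outgoing edge $e$ once, and succeeds independently with probability $p_e^q$. An inactive node reached at time $t+1$ permanently adopts the cascade of highest priority that reached it. If the node is in $S$ and that cascade is $x\in X_0$, it adopts $x^*$ instead.

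The model is fixed throughout, and $O(\cdot)$ hides constants depending on it. In proofs we scale the values to be integers.

### B. Augmented Realization

Give each edge an independent uniform threshold $\theta_e\in(0,1]$, and call it *live* for $q$ if $\theta_e\le p_e^q$. Since each edge is tried at most once, this reproduces the process. The cascades for which an edge is live form a set that is upward closed under $\sqsubseteq$. We write $U_q=\{r:q\sqsubseteq r\}$.

A *state* is either $\bot$ or a pair $(t,q)$ of a time and a cascade. Its *label* is $\bot$ or $q$, and its value is that of its label. We order states by who wins: $(t,q)>(t',q')$ if $t<t'$, or if $t=t'$ and $q\succ q'$. The state $\bot$ is least.

## III. Problem Definition

***Problem 1:*** In a realization, let $\gamma_v(S)$ be the final value of node $v$ with assistants $S$, minus its final value with no assistants. Select at most $k$ non-seed nodes to maximize
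$$h(S)=\sum_v\mathbb E[\gamma_v(S)].$$

The maximum is denoted by $OPT$. A model is *nontrivial* if $OPT>0$ on some instance.

We first discard conversions that do nothing. Two cascades are *twins* if they have equal value and each is at least as strong as the other. Let $J$ be an interval of the priority order that consists of twins and contains $x^*$ for every $x\in J\cap X_0$. We call these $x$ *idle*.

Identifying all members of $J$ is compatible with priorities, live edges, conversions and values. Hence $h$ is unchanged if we make these $x$ non-convertible and delete their assisted cascades. Repeating this gives an equivalent *reduced* model, which has no idle cascade.

***Definition 2:*** A cascade $x\in X_0$ is *promoted* if $x^*\succ x$, and *demoted* otherwise. For promoted $x$, let
$$I(x)=\{c\in X:\ x\preceq c\prec x^*\}.$$
Call $x$ *slow* if $x^*\sqsubseteq c$ for all $c\in I(x)$, and *fast* otherwise. Put
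$$R(x)=\begin{cases}I(x),&x\text{ slow},\\ X\cup\{\bot\},&x\text{ fast},\end{cases}\qquad P(x)=\{z\in R(x):w(z)<w(x^*)\}.$$
For promoted $x$ and $y$, we say that $x$ *catches* $y$ if $x$ is fast, or $x\prec y\prec x^*$, or $x\prec y^*\prec x^*$.

Informally, $x^*$ displaces the members of $I(x)$ by winning ties. If it can cross an edge that one of them cannot, it can run ahead and displace anything. So $R(x)$ lists what $x^*$ can displace, and $P(x)$ lists the profitable cases.

The criterion consists of three conditions.

**(C1)** Every $x\in X_0$ is promoted and has $P(x)\ne\emptyset$.

**(C2)** For each promoted $x$ and each $z\in R(x)$, we have $w(z)\le w(x^*)$, and also $z\sqsubseteq x^*$ if $z\neq\bot$.

**(C3)** Whenever $x$ catches $y$:

- (i) $y^*\sqsubseteq x^*$;
- (ii) if $y\prec x^*\prec y^*$, every $c\in X$ with $x^*\prec c\prec y^*$ is a twin of $y^*$;
- (iii) every $z\in P(y)\cap R(x)$ lies in $P(x)$, where for slow $x$ this is required only when $z\prec y^*$.

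Reducing a model and checking the conditions take time polynomial in its description. Call a model *ordered* if $w(x^*)\ge w(y^*)$ whenever $x$ catches $y$.

***Theorem 1:*** Fix a reduced nontrivial model.

(a) If (C1)–(C3) hold, there is a constant $\rho\in(0,1]$ such that a randomized algorithm finds $S$ with
$$h(S)\ge\rho(1-1/e)\,OPT-\varepsilon$$
with probability at least $1-n^{-\ell}$. Its time is polynomial in the input size, $\ell$ and $1/\varepsilon$. If the model is also ordered, then $h$ is monotone and submodular, and $\rho=1$. No constant ratio above $1-1/e$ is possible unless NP $\subseteq$ BPP.

(b) Otherwise it is NP-hard, given an instance and a number $\tau\ge1$, to distinguish $OPT\ge n^{1/300}\tau$ from $OPT\le\tau$.

Sampling estimates $h(S)$ within any additive constant. So in case (b), no polynomial-time algorithm guarantees even $h(S)\ge n^{-c}\,OPT-1$ with $c<1/300$, unless NP $\subseteq$ BPP. We have not optimized the exponent, nor $\rho$ for models that are not ordered.

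## IV. Problem Solution for the Approximable Case

### A. Sketch Trees

***Definition 3 (Sketch tree):*** A tree has leaves holding $\bot$ or a state $(t,c)$ with $t\in\mathbb Z$ and $c\in X$. It has three kinds of internal gates.

- A *merge* outputs the larger of its two inputs.
- A *filter* has an upward closed set $U$. It passes its input if the label is in $U$, and otherwise outputs $\bot$.
- A *slot*, if selected, changes $(t,x)$ to $(t,x^*)$ for $x\in X_0$. In all other cases it passes its input.

For a selection $T$ of slots, $\sigma_T(g)$ is the output of gate $g$, and $\beta(g)=\sigma_\emptyset(g)$ is its *baseline*. The *gain* $\gamma(T)$ is $w(\sigma_T)-w(\beta)$ at the root.

An *$x$-slot* is a slot directly above a leaf labelled $x$. A *switch* $\beta\to\sigma$ is a tree with one slot, whose output is $\beta$ when the slot is unselected and $\sigma$ when it is selected. We freely replace subtrees without slots by leaves.

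***Lemma 1:*** For each realization and node $v$, there is a tree whose slots are marked by nodes, with the following property. Selecting all slots marked by members of $S$ produces the final state of $v$ under $S$. The baseline label of a slot marked $s$ is either $\bot$ or the cascade that $s$ adopts without assistants.

*Proof:* Define $F(u,d)$ for $0\le d\le n$. If $u$ is a seed of $c$, it is the leaf $(d,c)$. Otherwise $F(u,n)$ is the leaf $\bot$. For $d<n$, pass $F(u',d+1)$ through the filter of cascades live on $(u',u)$, for every in-neighbour $u'$. Merge the results, using $\bot$ if there are none, and add a slot marked $u$.

By downward induction on $d$, the tree $F(u,d)$ outputs $(t+d,q)$ if $u$ becomes $q$-active at a time $t\le n-d$, and $\bot$ otherwise. Take $F(v,0)$. ■

***Lemma 2:*** Suppose $\sigma_T(g)\ge\beta(g)$ at every gate. Then at every gate, either $\sigma_T(g)=\beta(g)$, or $\sigma_T(g)$ has an assisted label and equals $\sigma_{\{s\}}(g)$ for one slot $s\in T$.

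*Proof:* Use induction. A slot with baseline input keeps it or converts it alone, and an assisted input passes unchanged. A filter with baseline input has baseline output. If a filter rejects an assisted input, the hypothesis forces its baseline to be $\bot$.

At a merge, if the winning input is at baseline, then $\sigma_T(g)\le\beta(g)$, so equality holds. If the winning input is assisted and is produced by $s$ alone, it still wins when the other input drops to its baseline. ■

***Definition 4:*** A state $\sigma=(t,x^*)$ is *admissible over* $\beta$ if $x$ is promoted, $\sigma>\beta$, the label of $\beta$ is in $R(x)$, and, when $x$ is slow, $\beta$ has time $t$.

***Lemma 3:*** (a) If $\sigma=(t,x^*)$ is admissible over $\beta$, there is a switch $\beta\to\sigma$ with an $x$-slot.

(b) Suppose every cascade converted under $T$ is promoted and satisfies (C2). Then each $\sigma_T(g)$ equals $\beta(g)$ or is admissible over it.

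*Proof:* (a) Start with a slot above $(t,x)$. If $x$ is slow, merge with the leaf $\beta$. If $x$ is fast, choose $c\in I(x)$ with $x^*\not\sqsubseteq c$. Merge with $(t,c)$, apply the filter $U_{x^*}$, and merge with $\beta$.

(b) Use induction. A slot converts only a baseline input, and $(t,x^*)$ is admissible over $(t,x)$.

Consider a filter whose input is admissible with label $x^*$. If the baseline passes, so does $x^*$, by (C2). If only $x^*$ passes, then $x$ is fast, and the state is admissible over $\bot$. If neither passes, the outputs agree.

At a merge, a winning input at baseline gives baseline output. An admissible winning input exceeds both baselines, since baselines are never assisted. This suffices if $x$ is fast. If $x$ is slow, the new baseline lies between some $(t,c)$ with $c\in I(x)$ and $(t,x^*)$. It therefore has time $t$ and a label in $I(x)$. ■

### B. Interference between Assistants

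A *context* $K$ is a sequence of filters and merges with leaves, and $K[\sigma]$ is its output on input $\sigma$. We say that $\sigma$ *gains over $\beta$ in $K$* if $w(K[\sigma])>w(K[\beta])$. Applying Lemma 3 to a switch followed by $K$ gives the following fact under (C2).

(∗) Let $\sigma$ be admissible over $\beta$, and run $K$ on both. After each gate, either the two runs agree, and then they agree forever, or the first still holds $\sigma$ and is admissible over the second.

***Definition 5 (Takeover):*** A takeover is a triple $(\beta,\sigma',\sigma)$ in which $\sigma'\ne\sigma$ are both admissible over $\beta$, and either

1. $\sigma>\sigma'$, or
2. $\beta=(t,y)$ and $\sigma'=(t,y^*)$.

In the first kind, $\sigma$ beats $\sigma'$ at a merge. In the second, it occupies the assistant that would have produced $\sigma'$. A takeover is *safe* if $\sigma$ gains over $\beta$ in every context in which $\sigma'$ does.

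***Lemma 4:*** Under (C1)–(C3), every takeover is safe. If $\sigma$ and $\sigma'$ have labels $x^*$ and $y^*$, then $x$ catches $y$.

*Proof:* Whenever $\sigma'$ gains in a context $K$, it survives every gate by (∗), and the label $z$ of $K[\beta]$ lies in $P(y)$.

Suppose $\sigma>\sigma'$. If $x$ is slow, the three states have equal times and $x\prec y^*\prec x^*$. So $x$ catches $y$ whether it is slow or fast. Let $\sigma'$ gain in $K$. Then $\sigma$ passes every filter by (i), and it wins every merge. By (∗), $z\in R(x)$. If $x$ is slow, $K[\beta]$ has the time of $\sigma'$, so $z\prec y^*$. Now (iii) gives $z\in P(x)$.

Suppose $\sigma<\sigma'$. Then $\beta=(t,y)$ and $\sigma=(t,x^*)$, with $y\prec x^*\prec y^*$ and $y\in R(x)$. So $x$ catches $y$. Let $\sigma'$ gain in $K$. By (i), no filter rejects $\sigma$.

If $\sigma$ lost a merge, the baseline would become $(t,c)$ with $x^*\prec c\prec y^*$. By (ii), all such $c$ are twins of $y^*$. The baseline would then pass every remaining filter, and could be replaced only by another state of this form. This would give $w(z)=w(y^*)$, a contradiction. So $\sigma$ survives and $z\in R(x)$, with $z\prec x^*\prec y^*$ if $x$ is slow. Again (iii) applies. ■

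***Lemma 5:*** Assume (C1)–(C3). If $s\in T$ and $\gamma(\{s\})>0$, then $\gamma(T)>0$. In an ordered model, $\gamma(T)\ge\gamma(\{s\})$.

*Proof:* Let $s=g_0,g_1,\dots,g_r$ be the path to the root. Form a context $K_i$ from the gates above $g_i$, deleting slots and replacing side subtrees by their baselines. We show by induction that $\sigma_T(g_i)$ gains over $\beta(g_i)$ in $K_i$.

For $i=0$, let $\sigma'=\sigma_{\{s\}}(s)$. For $i>0$, let $\sigma'$ be the output of $g_i$ when only the slots of $T$ in the subtree of $g_{i-1}$ are selected. By assumption or by induction, $\sigma'$ gains in $K_i$. It is therefore admissible over $\beta(g_i)$.

If $\sigma=\sigma_T(g_i)$ equals $\sigma'$, we are done. Otherwise $(\beta(g_i),\sigma',\sigma)$ is a takeover. Indeed, for $i=0$ the input of $s$ is admissible and passes unchanged. For $i>0$ the gate is a merge and $\sigma>\sigma'$. Lemma 4 completes the induction. In an ordered model, none of these takeovers decreases the value of the final output. ■

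### C. Greedy Algorithm

Let $\rho=1$ if the model is ordered. Otherwise let
$$\rho=\min\left\{\frac{w(x^*)-w(z)}{w(y^*)-w(z)}:\ x,y\in X_0,\ z\in P(x)\cap P(y)\right\}.$$
With an empty maximum equal to 0, define
$$\bar h(S)=\sum_v\mathbb E\Big[\max_{s\in S}\gamma_v(\{s\})\Big].$$
This resembles the lower bound function of [1], with the maximum moved inside the expectation.

***Lemma 6:*** Under (C1)–(C3), $\bar h$ is monotone and submodular, and $\rho\bar h\le h\le\bar h$.

*Proof:* Fix a realization and a node $v$ with baseline label $z$, and use the tree of Lemma 1. All gains are nonnegative by Lemma 3 and (C2).

Suppose some slot marked $s$ has positive gain on its own. That gain is $a_s=w(x^*)-w(z)$, where $x$ is the baseline cascade of $s$ and $z\in P(x)$. If there is no such slot, put $a_s=0$.

By Lemma 2, $\gamma_v(S)$ is 0 or equals $a_s$ for some $s\in S$. By Lemma 5, it is positive if some such $a_s$ is positive, and in an ordered model it is at least every such $a_s$. In particular, $\gamma_v(\{s\})=a_s$. Therefore
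$$\rho\max_{s\in S}a_s\le\gamma_v(S)\le\max_{s\in S}a_s.$$
A maximum of nonnegative weights is monotone and submodular. Sum over $v$ and take expectations. ■

**Algorithm 1: SingletonGreedy**

1. Sample $m=O(n^2\varepsilon^{-2}(k+\ell)\log n)$ realizations.
2. In each, compute $\gamma_v(\{s\})$ for all $v$ and all non-seed $s$ by simulation.
3. Let $\Phi(S)$ be the sample mean of $\sum_v\max_{s\in S}\gamma_v(\{s\})$.
4. Starting from $S=\emptyset$, add a node of largest marginal gain in $\Phi$, $k$ times. Return $S$.

By Hoeffding's inequality and a union bound, with probability at least $1-n^{-\ell}$ we have $|\Phi-\bar h|\le\varepsilon/2$ on all feasible sets. Greedy selection attains a $1-1/e$ fraction of the maximum of the monotone submodular function $\Phi$ [11]. By Lemma 6,
$$h(S)\ge\rho\bar h(S)\ge\rho(1-1/e)\,OPT-\varepsilon.$$
This proves Theorem 1(a), except for its last sentence, which is proved in Section V-A.

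*An approximable model that is not submodular.* Take four equally strong cascades $x^*\succ y^*\succ x\succ y$, with $w(x^*)=1$, $w(y^*)=2$ and all other values 0. Conditions (C1)–(C3) hold, with $\rho=1/2$.

Let a node with many followers receive $y$ through $s$ and, simultaneously, $x$ through both $s'$ and $s''$. Its gain is 2 under $\{s\}$. Its gain is 1 under each of $\{s,s'\}$, $\{s,s''\}$ and $\{s,s',s''\}$. With enough followers, $h$ is neither monotone nor submodular.

## V. Four Sources of Hardness

### A. Circuits

A reduction must prevent the solver from placing assistants inside its gadgets. We handle this once for all models.

***Definition 6 (Circuit):*** A circuit is a directed graph whose edges are always live. Its nodes are seeds, *candidates* and *relays*, and only candidates may be selected.

A relay $g$ adopts a cascade $q$ in the usual way. With probability $p_g^q$ it forwards $q$ on all its edges. Otherwise it *fails* and remains $\bot$ permanently. These probabilities respect $\sqsubseteq$.

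Nodes have nonnegative integer weights, which are zero unless stated. The weighted expected gain is $H(S)$. The *size* is the number of nodes plus the total weight.

***Lemma 7:*** From a circuit of size $M\ge5$ and a budget $k\le M$, one can construct in polynomial time an instance with $n\le2M^7$ and
$$OPT=M^6\Big(\max_{|S|\le k}H(S)\pm O(1/M)\Big).$$

*Proof:* Put $L=M^4$. Let $\pi(p)$ be the least nonnegative multiple of $M^{-7}$ for which $\tilde p=1-(1-\pi(p))^L$ is at least $p-M^{-3}$. Then $\pi$ is nondecreasing. We have $\pi(p)\le M^{-3}$, because $e^{-M}\le M^{-3}$. We also have $|\tilde p-p|\le M^{-3}$, because one increment changes $\tilde p$ by at most $LM^{-7}$.

Replace each relay $g$ by $L$ disjoint edges, each leading from an entry node to an exit node and having probabilities $\pi(p_g^q)$. Replace each candidate by one such edge with probability 1. A seed is its own exit.

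For each circuit edge, join all exits of its tail to all entries of its head. For a circuit node of weight $\omega$, add $\omega M^6$ followers, each fed by all its exits. All these connecting edges have probability 1.

Fix $S$ with $|S|\le k$, and let $S'$ consist of the candidates whose entry or exit is in $S$. Every feasible candidate set arises in this way. Except with probability $kM^{-3}\le M^{-2}$, every relay edge with an endpoint in $S$ is dead for all cascades. Such assistants then affect no other node.

The $L$ edges of $g$ forward $q$ exactly when their least threshold is at most $\pi(p_g^q)$, which has probability $\tilde p_g^q$. Couple this least threshold monotonically with a threshold for $g$. All relays then agree with their replacements, except with probability $|Q|M^{-2}$.

Outside these two events, the instance simulates the circuit at half speed, both for $S'$ and for $\emptyset$. The events contribute an error $O(M^7\cdot M^{-2})$. The at most $2M^5$ non-followers and the at most $k$ selected followers contribute $O(M^5)$. Hence $h(S)=M^6H(S')\pm O(M^5)$. ■

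Any tree can be implemented as a circuit. Merges and filters become relays, and slots become candidates. A leaf $(t,c)$ at depth $d$ is supplied by a path of relays at time $t-d+t_0$, for a large offset $t_0$. Delay paths also let one candidate serve as a slot in many trees.

We will often use one observation. If $x$ is promoted, a merge of several $x$-slots with equal inputs acts as a single $x$-slot, which is selected exactly when at least one of them is.

A *gain switch* is a switch with positive gain whose slot is a $y$-slot for a promoted $y$. One exists under (C1), by Lemma 3(a). Given a maximum coverage instance, create a candidate for each set and a gain switch of weight 1 for each element. Replace the slot of that switch by the merge of the sets containing the element. Then $H$ is proportional to the coverage.

It is NP-hard to distinguish full coverage from coverage of at most a $1-1/e+\varepsilon$ fraction [12]. Lemma 7 now gives the last sentence of Theorem 1(a).

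### B. The Patterns

We consider four patterns that a model may contain.

**(H1)** A tree has positive gain for some selection, and gain at most 0 for every selection that omits a certain $x$-slot $s$. Either $x$ is demoted, or $x$ is promoted and $s$ lies in a subtree that is a switch $\beta\to\bot$ with $\beta\ne\bot$.

**(H2)** There is a gain switch. There is also a tree with one or two slots, each directly above a leaf, whose gain is negative when all its slots are selected and zero otherwise.

**(H3)** A tree has two slots $s,s'$, where $s'$ is an $x$-slot with $x$ promoted. Its gain is positive for $\{s\}$, and zero for $\{s'\}$ and $\{s,s'\}$.

**(H4)** There is a gain switch. There is also a tree with two slots, each directly above a leaf, that outputs a state labelled $q\in Q$ when both are selected and $\bot$ otherwise. The first slot is an $x$-slot, the root is a filter rejecting $x$, and $w$ is constant on $X\cup\{q,\bot\}$.

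***Lemma 8:*** If a model contains one of (H1)–(H4), the conclusion of Theorem 1(b) holds.

*Proof:* We use two NP-hard gap problems on graphs with $N$ vertices, none of them isolated.

- *Vertex cover* [13], [14]. For some constants $D$ and $\delta>0$, given a graph of maximum degree at most $D$ and a number $\kappa$, distinguish minimum cover size at most $\kappa$ from size above $\kappa+\delta N$.
- *Independent set* [15]. Distinguish independence number $\alpha\ge N^{2/3}$ from $\alpha\le N^{1/3}$.

For each pattern we build a circuit with $N\le M=O(N^{14})$. For an explicit $A\ge1/2$, its optimum is at least $A$ on yes-instances and $O(AN^{-1/3})$ on no-instances. Lemma 7 then gives $n=O(N^{98})$ and a gap of $\Omega(N^{1/3})$, which exceeds $n^{1/300}$ for large $N$. The factor $M^6$ ensures $\tau\ge1$.

*Pattern (H1).* We use vertex cover, with one candidate per vertex. The $r$ slots other than $s$ become additional candidates. The budget is $\kappa+r$, and the root has weight 1.

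If $x$ is promoted, take a copy of the switch $\beta\to\bot$ for each edge $uv$, with its slot replaced by the merge of $u$ and $v$. The merge of all these copies outputs $\bot$ if $S$ covers every edge, and $\beta$ otherwise. Substitute it for the switch. The optimum is at least 1 on yes-instances and is 0 on no-instances.

Now let $x$ be demoted, and number the vertices $1,\dots,N$. Candidate $u$ always receives $x$ at time $4u$. If $u$ has lower-numbered neighbours, add a relay that forwards to $u$ with probability $\eta=1/\lceil N^{3/4}\rceil$. Each such neighbour $v$ feeds this relay by a path of length $4(u-v)-2$. Finally, every $u$ feeds one common merge by a path of length $4N+1-4u$. This merge replaces $s$.

Call $u$ *early* if its relay succeeds. Call it *settled* if $u\in S$ or all its lower-numbered neighbours are in $S$. Suppose that some vertex is early and no two early vertices are adjacent. An early $u$ is then activated at time $4u-1$ through its relay, and every other $u$ at time $4u$.

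Since $x\succ x^*$, an early vertex outputs $x^*$ exactly when it is settled. So the common merge is activated at time $4N$. Its label is $x^*$ if all early vertices are settled, and $x$ otherwise.

Two adjacent vertices are early with probability $O(N\eta^2)=O(N^{-1/2})$. If $S$ is a cover, every vertex is settled. In general, $S$ together with the unsettled vertices is a cover. Hence there are $\Omega(N)$ unsettled vertices when $S=\emptyset$, and also for every feasible $S$ in a no-instance. One of them is early with probability $1-e^{-\Omega(N^{1/4})}$.

The optimum is therefore at least $1-O(N^{-1/2})$ on yes-instances and $O(N^{-1/2})$ on no-instances.

*Candidates with several roles.* The other patterns use independent set, with a budget equal to the number of candidates. Each vertex $u$ has a candidate with three inputs, of *levels* 1, 2 and 3. They carry prescribed original cascades and arrive at times 2, 3 and 4.

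The first two inputs come through relays $d_u$ and $d'_u$, which are reached at time 1 and fail independently with probability $\eta$. The third always arrives. The level of $u$ is that of its first arriving input.

A slot *reads $u$ at level $i$* if it is replaced by a delay path from $u$, timed for that level. When $u$ has level $i$, this acts as the slot, selected exactly when $u\in S$.

A gate is *guarded* by $d_u$ or $d'_u$ if its output is merged with a direct edge from that relay. All other signals arrive later than the guards. A guarded output is thus independent of $S$ unless all its guards fail.

*Pattern (H2).* Let $g>0$ be the gain of the gain switch, let $-l<0$ be the gain of the other tree, and put $\eta=N^{-2}$.

If the other tree has one slot, level 1 carries the input of the gain switch and level 2 carries the input of that tree. For each edge $uv$, add a gain switch of weight $l$ whose slot is the merge of $u$ and $v$, both read at level 1. For each $u$, add the other tree reading $u$ at level 2, guarded by $d_u$, with weight $g(\deg u-1)/\eta$.

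If the other tree has two slots, levels 1 and 2 carry their inputs and level 3 carries the input of the gain switch. For each $u$, add a gain switch reading $u$ at level 3, guarded by $d_u$ and $d'_u$, with weight $l/\eta^2$. For each edge $uv$, in one orientation, add the other tree reading $u$ at level 1 and $v$ at level 2. Guard it by $d_v$ and give it weight $g/\eta$.

Given that the guards of a copy fail, its inputs have the intended levels with probability $1-O(\eta)$. Let $e(S)$ be the number of edges inside $S$, so that $S$ meets $\sum_{u\in S}\deg u-e(S)$ edges. In both constructions,
$$H(S)=gl\,(|S|-e(S))\pm O(1).$$
The maximum of $|S|-e(S)$ is $\alpha$, which gives the gap. This identity is a familiar source of hardness for profit objectives; cf. [16].

*Pattern (H3).* Put $\eta=N^{-2}$, and keep only the level 1 inputs, which carry $x$. For each $u$, build a copy of the tree in which the slot $s$ is the candidate $u$ itself. The child of $s$ thus gives $u$ a second, later input. Replace $s'$ by the merge of the neighbours of $u$, read at level 1. Guard the root by $d_u$ and give it weight $1/\eta$.

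Given that $d_u$ fails, no other $d_v$ fails with probability $1-O(1/N)$. The copy then gains $g=\gamma(\{s\})$ if $u\in S$ and $u$ has no neighbour in $S$. Otherwise it gains 0. Such vertices form an independent set, so $\max H=g\alpha\pm O(1)$.

*Pattern (H4).* Take $B=N^5$ disjoint copies of the graph, and put $\eta=N^{-4}$. Levels 1 and 2 carry the inputs of the first and second slots. Level 3 carries the input of the gain switch, whose gain is $g$.

For each ordered adjacent pair $(u,v)$, build a *blocker*. It is the two-slot tree reading $u$ at level 1 and $v$ at level 2, with the child of its root guarded by $d_v$. Since the root rejects $x$, the blocker outputs $\bot$ unless $d_v$ fails.

For each candidate $i$, build a gain switch reading $i$ at level 3. Merge its output with all blockers from the other copies of the graph, timed so that the blockers arrive first. Guard this merge by $d_i$ and $d'_i$, and give it weight $\eta^{-2}$. The total size is $O(N^{14})$.

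Condition on both guards of $i$ failing. Except with probability $O(BN^2\eta^2)=O(1/N)$, the other copies contain no vertex of level 3 and no two adjacent vertices of level 2. A blocker there fires exactly when $u,v\in S$ and $d_v$ fails. If one fires, the merge has label $q$ and gain 0.

Let $b_i$ count the vertices of $S$ in the other copies that have a neighbour in $S$. Then
$$H(S)=g\sum_{i\in S}(1-\eta)^{b_i}\pm O(B).$$
On a yes-instance, an independent set gives $H\ge gBN^{2/3}-O(B)$.

On a no-instance, let $b$ vertices of $S$ have a neighbour in $S$, so that $|S|\le BN^{1/3}+b$. If $b\le2B$, then $H=O(BN^{1/3})$. Otherwise every $b_i\ge B$, so $(1-\eta)^{b_i}\le e^{-N}$ and $H=O(B)$. ■

## VI. Hardness of All Remaining Cases

Together with Lemma 8, the next lemma proves Theorem 1(b).

***Lemma 9:*** A reduced nontrivial model that contains none of (H1)–(H4) satisfies (C1)–(C3).

*Proof:* A *late* leaf or subtree is one whose times exceed all other times in the tree under construction.

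*Step 1: There is a gain switch.* By nontriviality and Lemma 1, some tree has a selection $T$ with positive gain. Choose such a tree with the fewest slots. Unselected slots can be deleted, so $T$ contains every slot, and all other selections have gain at most 0.

Suppose some gate has $\sigma_T(g)<\beta(g)$, and take a lowest one. It cannot be a merge, and Lemma 2 applies below it.

If $g$ is a slot, its input is at baseline and has a demoted label. Replacing the subtree below $g$ by a leaf gives (H1).

If $g$ is a filter, it passes the baseline and rejects an assisted state produced by one slot $s$. By minimality, $s$ is the only slot below $g$. Its cascade is promoted, by the choice of $g$. This again gives (H1).

So Lemma 2 applies to the whole tree. By minimality the tree has one slot, and it is a gain switch.

*Step 2: A signal cannot be erased.* Consider a tree with one or two slots, each directly above a leaf, one of which is a slot $s$ of either kind described in (H1). Suppose it outputs a fixed $\beta\ne\bot$ whenever $s$ is unselected, outputs $\bot$ when all slots are selected, and outputs a state of value $w(\beta)$ otherwise. We show that no such tree exists.

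Let $\zeta\to\zeta'$ be the gain switch. If $w(\zeta)<w(\beta)$, merging the tree with a late leaf labelled like $\zeta$ gives (H2). Otherwise merge it with a late copy of the gain switch. The gain is 0 when $s$ is omitted, and it is $w(\zeta')-w(\beta)>0$ when all slots are selected. This gives (H1).

*Step 3: (C2) holds.* Let $x$ be promoted and $z\in R(x)$. Lemma 3(a) gives a switch from label $z$ to label $x^*$. If $w(z)>w(x^*)$, we have (H2). If $z\in X$ and $z\not\sqsubseteq x^*$, appending the filter $U_z$ contradicts Step 2.

*Step 4: Demotions stay among twins.* The *span* of $x\in X_0$ is the closed priority interval between $x$ and $x^*$. Suppose the span of some demoted $x$ contains a cascade $q$ that is not its twin.

We first find such a pair $(x,q)$ and a tree $F$ with two slots above leaves, the first being an $x$-slot. The tree outputs $(0,x)$ when the first slot is unselected, $(0,q)$ when both are selected, and a twin of $x$ at time 0 otherwise.

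If some such pair has $q=x^*$ or $q\in X$, merge two slots above $(0,x)$. If $q\in X$, also merge with the leaf $(0,q)$.

Otherwise every demoted cascade is a twin of its assisted cascade and of all original cascades in its span. Then $q=c^*$ for some $c\neq x$. We have $c\prec x$, since otherwise $c$ would be demoted and a twin of both $x$ and $c^*$. Merge a slot above $(0,x)$ with a slot above $(0,c)$. Selecting only the first yields the higher of $x^*$ and $c$, which is a twin of $x$.

If $w(q)>w(x)$, then $F$ gives (H1). If $w(q)<w(x)$, it gives (H2). So the strengths differ. If $x\not\sqsubseteq q$, appending the filter $U_x$ contradicts Step 2.

Hence $q\not\sqsubseteq x$. Appending $U_q$ gives a tree that outputs $(0,q)$ when both slots are selected and $\bot$ otherwise. Merge it with a late leaf of any label $z\in X\cup\{\bot\}$. This gives (H1) if $w(z)<w(q)$, and (H2) if $w(z)>w(q)$. If all these values are equal, we have (H4).

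Thus the span of every demoted cascade consists of twins.

*Step 5: Every takeover is safe.* Suppose that $\sigma'$ gains over $\beta$ in $K$ and $\sigma$ does not. By (∗) and (C2), $w(K[\sigma])=w(K[\beta])$.

Take a switch $\beta\to\sigma$ from Lemma 3(a), with slot $s'$. For a takeover of the first kind, merge it with a switch $\beta\to\sigma'$ with slot $s$. For the second kind, place a slot $s$ above it. In both cases the output is $\sigma'$ under $\{s\}$, and it is $\sigma$ whenever $s'$ is selected. Appending $K$ gives (H3).

*Step 6: (C1) holds.* Call $y\in X_0$ *useful* if it is promoted and $P(y)\ne\emptyset$, and *useless* otherwise. The cascade of the gain switch is useful, by Lemma 3(b). For each useful $y$, some $c\in I(y)$ is not a twin of $y^*$. We need the following fact.

(∗∗) If $y$ is useful and $c\in I(y)$ is not a twin of $y^*$, then $(0,y^*)$ gains over $(0,c)$ in some context.

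If $w(c)<w(y^*)$, use the empty context. Otherwise $y^*\not\sqsubseteq c$ by (C2). Then apply $U_{y^*}$ and merge with a late leaf labelled in $P(y)$. This proves (∗∗).

We claim that the span of a useless $x$ consists of twins and contains no useful cascade.

First let $x$ be demoted. By Step 4, we only need to exclude a useful $y$ with $x^*\prec y\prec x$. Choose $c\in I(y)$ that is not a twin of $y^*$. Since the span of $x$ consists of twins, $y^*\succ x$. If $c\prec x$, replace $c$ by its twin $x$, so that $c\succeq x$.

Take a slot above $(0,x)$, merge with $(0,y)$, add a second slot, and merge with $(0,c)$. The output is $(0,c)$ when the first slot is unselected, and $(0,y^*)$ when both are selected. By (∗∗), this gives (H1).

Now let $x$ be promoted with $P(x)=\emptyset$. By (∗), an admissible state labelled $x^*$ gains in no context. By Step 5, neither does any state that it takes over. There are three consequences.

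- The cascade $x$ is slow. Otherwise $((0,c),(0,y^*),(-1,x^*))$ contradicts (∗∗) for a useful $y$ and a suitable $c$. Hence all members of $I(x)$ are twins of $x^*$.
- No useful $y$ lies in $I(x)$. Otherwise take the takeover $((0,y),(0,y^*),(0,x^*))$, merge with a suitable $(0,c)$, and apply (∗∗).
- If $y$ is useful and $x\prec y^*\prec x^*$, then $y\prec x$ by the previous item. The takeover $((0,x),(0,y^*),(0,x^*))$ and (∗∗) force $y^*$ to be a twin of $x$.

It remains to consider a useless $y$ with $x\prec y^*\prec x^*$. If $y$ is promoted, the higher of $x$ and $y$ lies in $I(x)\cap I(y)$, so it is a twin of both $x^*$ and $y^*$. If $y$ is demoted, then either $y\in I(x)$ or $x^*$ lies in the span of $y$, and Step 4 shows that $y^*$ and $x^*$ are twins. This proves the claim.

Suppose a useless $x$ exists. Let $J$ be the union of all spans of useless cascades that are linked to the span of $x$ by a chain of intersections. Then $J$ is an interval of twins. Every convertible member of $J$ is useless, so its span lies in $J$. Hence $x$ is idle, which is impossible in a reduced model.

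*Step 7: (C3) holds.* Let $x$ catch $y$. The case $x=y$ is trivial, so assume $x\ne y$.

(i) There is a takeover with $\sigma'=(0,y^*)$ and $\sigma$ labelled $x^*$. If $x$ is fast, take $\beta=(0,y)$ and $\sigma=(-1,x^*)$. If $x$ is slow, take $\beta=(0,\max(x,y))$ and $\sigma=(0,x^*)$.

If $y^*\not\sqsubseteq x^*$, the filter $U_{y^*}$ rejects $\sigma$, and by (C2) it also rejects $\beta$. Merging with a late leaf labelled in $P(y)$ then contradicts Step 5.

(ii) Here $y\in R(x)$, so $((0,y),(0,y^*),(0,x^*))$ is a takeover. A merge with $(0,c)$ turns both $\beta$ and $\sigma$ into $(0,c)$ and keeps $\sigma'$. By (∗∗) and Step 5, $c$ is a twin of $y^*$.

(iii) If $x$ is fast, choose a state labelled $y^*$ that is admissible over a state labelled $z$, and take it over by an earlier state labelled $x^*$. Safety in the empty context gives $z\in P(x)$.

If $x$ is slow and $y^*\prec x^*$, use the takeover $((0,z),(0,y^*),(0,x^*))$ in the same way.

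Finally, let $x$ be slow and $x^*\prec y^*$, so that $x\prec y\prec x^*$. Each $c\in I(y)$ either lies in $I(x)$, in which case $y^*\sqsubseteq x^*\sqsubseteq c$ by (i), or is a twin of $y^*$ by (ii). So $y$ is slow, and $y\preceq z\prec x^*$. Apply Step 5 to the takeover from (ii), with the context that merges with $(0,z)$. This gives $z\in P(x)$. ■

## VII. Effect of Priority Settings in C²IM

The C²IC model has $X=X_0=\{C_a,C_r\}$, with assisted cascades $C_a^+$ and $C_r^-$. The cascades $C_a$, $C_r$ and $C_r^-$ are equally strong, and $C_a^+$ is strictly stronger. The objective of [1] is $\lambda$ times the increase in ally nodes plus $1-\lambda$ times the decrease in rival nodes. It equals $h$ for
$$w(C_a)=w(C_a^+)=\lambda,\qquad w(C_r)=\lambda-1,\qquad w(C_r^-)=w(\bot)=0.$$

***Theorem 2:*** Fix a rational $\lambda\in[0,1]$ and a priority order. Suppose that $C_a^+\succ C_a$ and that either

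- $\lambda<1$ and $C_r^-$ is immediately above $C_r$ (three orders), or
- $\lambda=1$ and $C_r^-$ is adjacent to $C_r$ (six orders).

Then $h$ is monotone and submodular, and Theorem 1(a) holds with $\rho=1$. In every other case, C²IM is hard in the sense of Theorem 1(b).

*Proof:* The model is nontrivial, since boosting can help when $\lambda>0$ and preventing can help when $\lambda<1$. The cascade $C_a$ is never idle, so (C1) requires $C_a^+\succ C_a$. In that case $C_a$ is fast and satisfies (C2), and $C_r\in P(C_a)$.

The cascade $C_r$ is idle exactly when $\lambda=1$ and $C_r^-$ is adjacent to it. After reduction only $C_a$ is convertible, so (C3) is trivial and the model is ordered.

In all other cases the model is reduced, and (C1) requires $C_r^-\succ C_r$. If an ally cascade lies between these two, then $C_r$ catches $C_a$. Condition (C3)(i) then fails, because $C_a^+\not\sqsubseteq C_r^-$.

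If none lies between them, then $\lambda<1$, the cascade $C_r$ is slow, and $R(C_r)=P(C_r)=\{C_r\}$. So (C1) and (C2) hold. The only catch between distinct cascades is that $C_a$ catches $C_r$. It satisfies (i) and (iii), and (ii) is vacuous. The model is ordered because $w(C_a^+)\ge w(C_r^-)$. ■

**TABLE I.** Approximability of C²IM for $0\le\lambda<1$

| Priority order | A failing condition | Result |
|---|---|---|
| $C_a^+\succ C_a\succ C_r^-\succ C_r$ | none | ratio $1-1/e$ |
| $C_a^+\succ C_r^-\succ C_r\succ C_a$ | none | ratio $1-1/e$ |
| $C_r^-\succ C_r\succ C_a^+\succ C_a$ | none | ratio $1-1/e$ |
| $C_a^+\succ C_r^-\succ C_a\succ C_r$ | (C3) | hard within $n^{1/300}$ |
| $C_r^-\succ C_a^+\succ C_a\succ C_r$ | (C3) | hard within $n^{1/300}$ |
| $C_r^-\succ C_a^+\succ C_r\succ C_a$ | (C3) | hard within $n^{1/300}$ |
| the 18 orders with $C_a\succ C_a^+$ or $C_r\succ C_r^-$ | (C1) | hard within $n^{1/300}$ |

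The shorter version of [1] lists the three orders marked (C3) as submodular and states a $(1/e-\varepsilon)$-approximation for them. The longer version reclassifies them as non-submodular. Theorem 2 shows that no polynomial-time algorithm has such a guarantee, for these three or for the other 18 orders, unless NP $\subseteq$ BPP. Under the same assumption, the data-dependent ratio of any polynomial-time sandwich algorithm must be polynomially small on some instances for each of the 21 orders.
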